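# HOW FAR BIVARIATE K-MEANS CLUSTERS CAN STAY BELOW THE HEXAGON BOUND

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases: k-means clusters; within cluster sum of squares; regular hexagons; entropy; perforated regions.*

## ABSTRACT

For the uniform density on a bounded planar region, the optimal within cluster sum of squares is asymptotic to the value given by $k$ equal regular hexagons. A region is constructed which undercuts this value for every sufficiently large $k$, by a fraction of at least $\exp(-10\sqrt{\log k})$. Its boundary is a Jordan curve of infinite length which is polygonal away from one point. The rate is best possible apart from the constant 10: for every bounded measurable region, the fraction is at most $\exp(-c\sqrt{\log k})$ for infinitely many $k$, where $c>0$ is absolute. More precisely, no such region undercuts the hexagon value by a fraction $\varepsilon\le 1/2$ in more than $O(\log^2(1/\varepsilon))$ of the ranges $2^j\le k<2^{j+1}$, and this order is attained.

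## 1. INTRODUCTION

Let $\Omega$ be a region in $\mathbb R^2$, by which we mean any bounded measurable set of area $A=|\Omega|>0$. For a bounded measurable set $E$ put
$$V_k(E)=\inf_{\mu_1,\dots,\mu_k}\int_E\min_i|x-\mu_i|^2\,dx .$$
The optimal k-means partition for the uniform density on $\Omega$ has within cluster sum of squares $WSS_k=V_k(\Omega)/A$. If the clusters were $k$ equal regular hexagons, this would be $gA/k$, where $g=5\sqrt3/54=0.160375\ldots$. Define the *shortfall* $\delta_k$ by
$$WSS_k=(1-\delta_k)\,\frac{gA}{k}.$$
It does not change when $\Omega$ is dilated.

Fejes Tóth (1953) proved that $\delta_k\le0$ for all $k$ when $\Omega$ is a convex polygon with at most six sides. Other proofs and versions are given by Newman (1982), Gruber (1999), and Böröczky and Csikós (2010). Wong (1981) presented $gA/k$ as an asymptotic lower bound for regions which need not be convex. He showed that $\delta_k\to0$ when the interior is connected and the boundary has finite length. The same limit holds for every region, by the theorem of Zador (1982) in the form given by Graf and Luschgy (2000, Theorem 6.2). A recent survey can be found in Aydın and Iacobelli (2026).

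The limit does not say in what sense $gA/k$ is a lower bound for a general region. In one dimension the corresponding value is a lower bound for every set and every $k$, because intervals both tile the line and minimize the second moment. In the plane, comparison with discs gives only $\delta_k\le1-1/(2\pi g)=0.0076\ldots$, and a union of $k$ disjoint equal discs attains this for one value of $k$. But a region fitted to one value of $k$ is usually a poor fit for the others. To our knowledge, no region with $\delta_k>0$ for all large $k$ has been given, nor any quantitative restriction on how often a positive shortfall can recur for an arbitrary region.

Both are supplied in this paper, and they match. In Section 2, it is shown that each new scale at which a region meets or beats the hexagon value reduces the bound on its later shortfalls. In particular, every region has $\delta_k\le\exp(-c\sqrt{\log k})$ for infinitely many $k$. In Section 3, a Jordan region is constructed with $\delta_k\ge\exp(-10\sqrt{\log k})$ for all large $k$. It is also shown there that along a subsequence the shortfall can tend to zero arbitrarily slowly.

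Several tools are borrowed. The cell-by-cell estimate is a truncated form of Fejes Tóth's argument, as used by Wong (1981) and by Bourne, Peletier and Theil (2014). Summing entropy increments over scales is a familiar device; see Hochman and Shmerkin (2012) and Tao (2016). The construction uses the similar sublattices of the hexagonal lattice (Bernstein, Sloane and Wright, 1997) and the elementary gap estimate of Bambah and Chowla (1947). Modifying a boundary at widely separated scales, as in Theorem 3, was used for a spectral remainder by Frank and Larson (2020).

The results do not determine the best constant in the exponent. The examples have boundaries of infinite length, so they lie outside Wong's hypothesis, and the values of $k$ at which they take effect are very large.

## 2. A LOWER BOUND FOR THE WITHIN CLUSTER SUM OF SQUARES OF AN ARBITRARY REGION

An *octave* is a set of integers of the form $2^j\le k<2^{j+1}$, $j\ge0$. Logarithms are natural. The main result of this section is the following.

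**Theorem 1:** *There are absolute constants $c,C>0$ with the following property. Let $\Omega$ be any region, and let $m(k)$ be the number of octaves which contain some $k'\le k$ with $\delta_{k'}\ge0$. Then for every $k\ge1$,*
$$WSS_k\ \ge\ \frac{gA}{k}\left(1-Ce^{-c\sqrt{m(k)}}\right).$$

(Remark: Nothing is assumed about the boundary, and the constants do not depend on the shape of $\Omega$.)

The proof blurs $\Omega$ at scale $t$ and measures two things: the mass $T(t)$ which leaks out of $\Omega$, and an entropy $S(t)$. An inequality for single cells (Lemma 1) shows that $\delta_k\ge0$ forces $S$ to drop by a fixed multiple of $T$ near the scale of the clusters (Lemma 2). For a region of unit area we have $S\le T\log(e/T)$, so each such drop increases $\log^2(e/S)$ by a fixed amount.

Two classical facts are used; see Fejes Tóth (1953), or Bourne, Peletier and Theil (2014, Lemmas 7 and 9).

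**(F1)** For a convex $n$-gon $P$ and any point $\mu$,
$$\int_P|x-\mu|^2dx\ge g_n|P|^2,\qquad g_n=\frac1{2n}\Big(\cot\frac\pi n+\frac13\tan\frac\pi n\Big).$$
Here $g_6=g$, and $g_n\ge1/(2\pi)$, the value for a disc.

**(F2)** If a square is partitioned into $k$ convex polygons with $n_1,\dots,n_k$ sides, then $\sum n_i\le6k$.

Let $W(t)=t^2-2g$ for $0\le t\le4$, let $W(t)=0$ for $t\ge5$, and let $W$ be linear on $[4,5]$. Then
$$|W|\le16,\qquad |W(s)-W(t)|\le16\min(|s-t|,1),\qquad t^2-2g\ge W(t)+1_{\{t\ge5\}}.\tag{1}$$

**Lemma 1.** *Put $b_n=g+0.0013\,(n-6)$. For every convex $n$-gon $P$ and every $\mu\in P$,*
$$\int_PW(|x-\mu|)\,dx+b_n\ge0 .$$
*Moreover $b_n>0.156$ for all $n\ge3$.*

**Proof.** The last assertion is immediate.

[I] Suppose that $P$ lies within distance 4 of $\mu$. By (F1), the integral is at least $g_n|P|^2-2g|P|\ge-g^2/g_n$. For $n=3,4,5$, the number $g-g^2/g_n$ exceeds $0.026$, $0.006$, $0.0014$ respectively. It is zero for $n=6$. For $n\ge7$ it is at least $g-2\pi g^2>-0.00123$. In every case it is at least $0.0013\,(6-n)$, as required.

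[II] Otherwise $P$ contains a point $y$ with $|y-\mu|=4$. Let $P_0$ be the part of $P$ within distance 1 of $\mu$. The integrand is at least $-2g$ on $P_0$ and is nonnegative elsewhere. The set $(P_0+y)/2$ lies in $P$ and has area $|P_0|/4$. Its points are at distance between $3/2$ and $5/2$ from $\mu$, so the integrand there is at least $9/4-2g>8g$. Hence the integral itself is nonnegative. ∎

Next, let
$$K_t(z)=\frac{t}{2\pi(t^2+|z|^2)^{3/2}},\qquad z\in\mathbb R^2,\ t>0,$$
be the Poisson kernel. It is a probability density, $K_s*K_t=K_{s+t}$, and $|\nabla\log K_t|\le3/(2t)$. Let $f$ be the indicator function of $\Omega$, let $\phi(v)=v\log(1/v)$, and put
$$v_t=K_t*(1-f),\qquad T(t)=\int_\Omega v_t=\int_{\mathbb R^2\setminus\Omega}(1-v_t),\qquad S(t)=\int_{\mathbb R^2}\phi(v_t).$$
We have $0<v_t<1$ and $\int(1-v_t)=A$. Since $\phi(v)\le1-v$, it follows that $0<S(t)\le A$. The gradient bound gives $v_t(x)\le e^{3|x-y|/(2t)}v_t(y)$, and so
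$$|v_R(x)-v_R(y)|\le\frac8R\,v_R(y)\qquad\text{for }R\ge100,\ |x-y|\le5.\tag{2}$$

**Lemma 2.** *There is an absolute constant $R\ge100$ such that, for every region of area 1 and every $k\ge1$,*
$$g\,\delta_k+\frac1{2400}\,T\Big(\frac R{\sqrt k}\Big)\ \le\ 48R^3\Big[S\Big(\frac R{\sqrt k}\Big)-S\Big(\frac1{R\sqrt k}\Big)\Big].$$

Its proof depends on Lemma 2.1 and Lemma 2.2, in which the area is arbitrary.

**Lemma 2.1.** *The function $S$ is nondecreasing. For $R\ge100$ and every bounded measurable set $U$,*
$$\int_U|v_{1/R}-v_R|\le\frac{10}R\int_Uv_R+3R^3\,[S(R)-S(1/R)].$$

**Proof.** For $a,b>0$ put $D(a,b)=a\log(a/b)-a+b$. Since $\log(a/b)\ge2(1-\sqrt{b/a})$, we have $D(a,b)\ge(\sqrt a-\sqrt b)^2$. Therefore
$$|a-b|\le(\sqrt a-\sqrt b)^2+2\sqrt b\,|\sqrt a-\sqrt b|\le\frac bR+(1+R)D(a,b).\tag{3}$$
For $s<t$, the relation $v_t=K_{t-s}*v_s$ gives
$$\int K_{t-s}(x-y)\,D(v_s(y),v_t(x))\,dy=\phi(v_t(x))-\big(K_{t-s}*\phi(v_s)\big)(x).$$
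Integrating in $x$,
$$S(t)-S(s)=\iint K_{t-s}(x-y)\,D(v_s(y),v_t(x))\,dx\,dy\ \ge0.\tag{4}$$
By (2) and (3), for $|x-y|\le1$,
$$|v_{1/R}(y)-v_R(y)|\le\frac{10}Rv_R(y)+(1+R)\,D(v_{1/R}(y),v_R(x)).$$
Average this over $x$ in the unit disc about $y$, and integrate over $y\in U$. We have $K_{R-1/R}(z)\ge1/(7R^2)$ for $|z|\le1$, and $7R^2(1+R)/\pi\le3R^3$. The lemma now follows from (4). ∎

**Lemma 2.2.** *There is a function $\eta(R)$, independent of $\Omega$ and tending to 0 as $R\to\infty$, with the following property. If $R\ge100$ and $|w(x)-w(y)|\le16\min(|x-y|,1)$ for all $x,y$, then*
$$\Big|\int(f-1+v_{1/R})\,w\Big|\le\eta(R)\,T(R).$$

**Proof.** Put
$$\Delta(z)=\int f(x)(1-f(x+z))\,dx=\tfrac12\int|f(x)-f(x+z)|\,dx .$$
Then $T(R)=\int K_R\Delta$, and $\Delta(z)\le\Delta(y)+\Delta(z-y)$. Integrating the last inequality against $K_R(y)\,dy$ and using the gradient bound for $\log K_R$, we obtain
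$$\Delta(z)\le(1+e^{3/2})\,T(R)\le6\,T(R)\qquad\text{for }|z|\le R.$$
For $|z|>R$, the formula for the kernel gives $K_{1/R}(z)\le3R^{-2}K_R(z)$.

Now $f-1+v_{1/R}=f-K_{1/R}*f$. By symmetry of the kernel,
$$\int(f-K_{1/R}*f)\,w=\iint K_{1/R}(x-y)\,f(x)(1-f(y))\,(w(x)-w(y))\,dx\,dy .$$
In absolute value this is at most $16\int K_{1/R}(z)\min(|z|,1)\Delta(z)\,dz$. Splitting the integral at $|z|=R$ gives the lemma with
$$\eta(R)=96\int K_{1/R}(z)\min(|z|,1)\,dz+48R^{-2}.\qquad∎$$

**Proof of Lemma 2.** Fix $R\ge100$ so large that $288/R\le1/1200$ and $\eta(R)\le1/2400$. Dilate $\Omega$ so that its area is $k$. Until the last step, $f$, $v_t$, $S$ and $T$ refer to the dilated region. Write $v=v_R$.

[I] Take any distinct points $\mu_1,\dots,\mu_k$, and put
$$d(x)=\min_i|x-\mu_i|,\qquad w=W(d),\qquad U=\{d<5\}.$$
Then $w$ vanishes outside $U$ and satisfies the hypothesis of Lemma 2.2. Let
$$\mathcal E=\int_\Omega d^2-gk=\int f\,(d^2-2g)+gk .$$
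The infimum of $\mathcal E$ over all choices of the points is $-gk\delta_k$.

Take a square containing $U$. Let $P_i$ be the Voronoi cell of $\mu_i$ in this square, and let $n_i$ be its number of sides. These cells are convex, whatever the shape of $\Omega$. By (F2), $gk\ge\sum b_{n_i}$. Hence (1) gives
$$\mathcal E\ge\sum_i\Big(\int_{P_i}fw+b_{n_i}\Big)+|\Omega\setminus U| .$$
From the $i$th term subtract $(1-v(\mu_i))\big(\int_{P_i}w+b_{n_i}\big)$, which is nonnegative by Lemma 1. This leaves
$$\mathcal E\ge\sum_i\int_{P_i}\big(f-1+v(\mu_i)\big)w+\sum_iv(\mu_i)\,b_{n_i}+|\Omega\setminus U|.\tag{5}$$

[II] Put $X=\int_Uv$. The set $P_i\cap U$ lies within distance 5 of $\mu_i$. By (2), $\int_{P_i\cap U}v\le25\pi\cdot1.08\,v(\mu_i)\le85\,v(\mu_i)$. Since $b_{n_i}>0.156$, the second sum in (5) is at least $X/600$.

In the first sum write
$$f-1+v(\mu_i)=(f-1+v_{1/R})+(v-v_{1/R})+(v(\mu_i)-v).$$
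By Lemma 2.2, Lemma 2.1 and (2) respectively, the total contributions of these three terms are bounded in absolute value by
$$\eta(R)\,T(R),\qquad\frac{160}RX+48R^3[S(R)-S(1/R)],\qquad\frac{128}RX .$$

[III] By the choice of $R$, it follows that
$$\mathcal E\ge\frac X{1200}+|\Omega\setminus U|-\frac{T(R)}{2400}-48R^3[S(R)-S(1/R)].$$
But $T(R)=\int_\Omega v\le X+|\Omega\setminus U|$. Using this and then taking the infimum over the points, we get
$$-gk\delta_k\ge\frac{T(R)}{2400}-48R^3[S(R)-S(1/R)].$$
In terms of the original region, the functions $S(t)$ and $T(t)$ used here are $kS(t/\sqrt k)$ and $kT(t/\sqrt k)$. Division by $k$ gives the lemma. ∎

**Proof of Theorem 1.** We may assume that $A=1$.

[I] Apply Jensen's inequality to the concave function $\phi$ on $\Omega$, and use $\phi(v)\le1-v$ off $\Omega$. At every scale this gives
$$S\le\phi(T)+T=T\log(e/T).$$
The right side is at most $2\sqrt T$, so $T\ge S^2/4$. As $S\le1$, it follows that $\log(e/T)\le3\log(e/S)$. Put $L(t)=\log(e/S(t))$. This function is nonincreasing and at least 1, and we have shown that
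$$T(t)\ge\frac{S(t)}{3L(t)}.\tag{6}$$

[II] Suppose that $\delta_{k'}\ge0$, and put $t=R/\sqrt{k'}$. By Lemma 2 and (6),
$$S(t/R^2)\le S(t)\Big(1-\frac\gamma{L(t)}\Big),\qquad\gamma=\frac1{3\cdot2400\cdot48R^3}.$$
Hence $L(t/R^2)\ge L(t)+\gamma/L(t)$, and so
$$L(t/R^2)^2\ge L(t)^2+2\gamma.\tag{7}$$

[III] Fix an integer $q$ with $2^{q-1}\ge R^4$. From each of the octaves counted by $m(k)$ choose one $k'\le k$ with $\delta_{k'}\ge0$. Keep every $q$th of these, starting with the smallest. This gives $k_1<\dots<k_p\le k$ with $p\ge m(k)/q$ and $k_{i+1}\ge R^4k_i$.

The numbers $t_i=R/\sqrt{k_i}$ satisfy $t_{i+1}\le t_i/R^2$. By (7) and the monotonicity of $L$,
$$L(R/\sqrt k)^2\ge2\gamma(p-1)\ge2\gamma\Big(\frac{m(k)}q-1\Big),$$
which is trivial if $p\le1$. Finally, Lemma 2 gives
$$g\delta_k\le48R^3S(R/\sqrt k)=48R^3e^{1-L(R/\sqrt k)}.$$
The theorem follows with $c=\sqrt{2\gamma/q}$. ∎

**Corollary.** *There are absolute constants $c,C'>0$ such that every region has the following properties.*

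*(a) For $0<\varepsilon\le1/2$, at most $C'\log^2(1/\varepsilon)$ octaves contain a $k$ with $\delta_k\ge\varepsilon$.*

*(b) $\sum_{k\ge1}\max(\delta_k,0)/k\le C'$.*

*(c) The inequality $\delta_k\le\exp(-c\sqrt{\log k})$ holds for infinitely many $k$. If $\delta_k\ge0$ for all large $k$, it holds for all large $k$.*

**Proof.** (a) Given $m$ such octaves, take $k$ in the last of them with $\delta_k\ge\varepsilon$. Then $m(k)\ge m$, so $\varepsilon\le Ce^{-c\sqrt m}$.

(b) The sum of $1/k$ over an octave is at most 1. So the $m$th octave containing a positive shortfall contributes at most $Ce^{-c\sqrt m}$, and these bounds are summable.

(c) If $\delta_k<0$ infinitely often, there is nothing to prove. Otherwise $m(k)\ge\log_2k-O(1)$. Since $\log_2k>1.4\log k$ for $k>1$, the factor $C$ in Theorem 1 is absorbed for large $k$. ∎

## 3. REGIONS WHICH STAY BELOW THE HEXAGON BOUND

The next theorem shows that the results of Section 2 cannot be improved except in their constants.

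**Theorem 2:** *There is a region bounded by a Jordan curve, which is locally polygonal except at one point, such that for all sufficiently large $k$,*
$$WSS_k\le\frac{gA}k\left(1-e^{-10\sqrt{\log k}}\right).$$

(Remark: This region has $\delta_k\ge\varepsilon$ for all $k$ between a fixed constant and $\exp(\log^2(1/\varepsilon)/100)$. So the order $\log^2(1/\varepsilon)$ in part (a) of the Corollary is attained by a single region for all small $\varepsilon$.)

The same construction shows that "infinitely many" in part (c) cannot in general be replaced by "all large".

**Theorem 3:** *For every positive sequence $\varepsilon_k\to0$, there is a region bounded by a Jordan curve, locally polygonal except at one point, with $\delta_k\ge\varepsilon_k$ for infinitely many $k$.*

The idea is as follows. A regular hexagon of area $r^2$ has squared circumradius $2.4\,gr^2$. Removing a small area $h$ at a vertex of a honeycomb therefore lowers the integrated squared distance by about $2.4\,gr^2h$. It lowers the hexagon value $gA^2/k$ by only about $2gr^2h$. If the holes form a sparse hexagonal lattice, then honeycombs of many different sizes have a vertex at every hole, so one set of holes serves a long range of $k$.

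**The construction.** Identify $\mathbb R^2$ with $\mathbb C$. Let $\Lambda$ be the lattice $i\,\mathbb Z[e^{2\pi i/3}]$, dilated to have one point per unit area. Its points lie in vertical columns which are more than $0.9$ apart.

Fix $\theta\in(0,1)$, and an integer $j_0$ so large that $\sum_{j\ge j_0}\theta^j<1/4$ and $\theta^{j_0/2}<1/10$. Let $(s_j)_{j\ge j_0}$ be a decreasing sequence with $0<s_j\le\theta^{4j}$. For $j\ge j_0$ put
$$\ell_j=s_j\theta^{-j/2},\qquad x_j=2\sum_{i>j}\theta^i,\qquad Q_j=[x_j,x_j+\theta^j]\times[0,\theta^j].$$
The squares $Q_j$ are disjoint. They stand on the bottom side of the unit square and shrink to the origin.

The *holes of generation $j$* are the closed axis-parallel squares of side $s_j$ centred at those points of $\ell_j\Lambda\cap Q_j$ whose distance from $\partial Q_j$ is at least $\ell_j$. Each column of holes is given a *slit*: a closed vertical rectangle of width $s_j^2$, centred on the column, running from the bottom side of $Q_j$ to the centre of the top hole. Remove all holes and slits from the open unit square, and let $\Omega$ be the closure of what remains.

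Each column together with its slit is a simple polygon which meets the boundary of the unit square in one segment. These polygons are disjoint, and all but finitely many lie in any given neighbourhood of the origin. Replacing each segment by the rest of the boundary of its polygon therefore gives a Jordan curve. This curve bounds $\Omega$ and is locally polygonal except at the origin. Also $1/2<A<1$.

Let $H_j$ be the total area of the holes of generation $j$. Since $\ell_j/\theta^j\to0$,
$$H_j=(1+o(1))\,\theta^{2j}s_j^2/\ell_j^2=(1+o(1))\,\theta^{3j}.\tag{8}$$
The slits of generation $j$ have total length at most $2\theta^{2j}/\ell_j\le1/s_j$. Their total area is thus at most $s_j=o(H_j)$.

**Lemma 3.** *Let $0<r\le\ell$ and $N=\ell^2/r^2$. There is a tiling of the plane by regular hexagons of area $\rho^2$, with a vertex at every point of $\ell\Lambda$, such that $\rho^2/r^2=1+O(N^{-3/4})$ as $N\to\infty$.*

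**Proof.** Put $p=\lfloor\sqrt N\rfloor$, $q=\lfloor\sqrt{(N-p^2)/3}\rfloor$, and $z=p+q\sqrt{-3}$. Since $N-p^2\le2\sqrt N$,
$$0\le N-|z|^2\le3(2q+1)=O(N^{1/4}).$$
As $z\in\mathbb Z[e^{2\pi i/3}]$, we have $z\Lambda\subset\Lambda$. Thus $z^{-1}\ell\Lambda$ is a hexagonal lattice which contains $\ell\Lambda$. Its Voronoi cells have area $\rho^2=\ell^2/|z|^2=r^2N/|z|^2$. Translate its Voronoi tiling so that one vertex is at the origin. ∎

**Lemma 4.** *Let $\Omega$ be constructed as above, and fix an integer $M\ge1$. Let $k\to\infty$ along some sequence, put $r=\sqrt{A/k}$, and let $J=J(k)\to\infty$. Call the generations $J\le j<J+M$ active, and suppose that*
$$r\,\theta^{j/8}\le s_j\le r/100\qquad\text{for all active }j.\tag{9}$$
*Let $G$ be the sum of $H_j$ over the active generations. Let $F$ be the area of the set of points which lie in holes or slits of the other generations and are within $2r$ of $\Omega$. If $F=O(H_J)$, then*
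$$A\,\delta_k\ge0.3\,G-2F-o(H_J).$$

**Proof.** By (9), $r\le\theta^{4J-J/8}=o(H_J)$. We cover each active square by its own honeycomb, and the rest of $\Omega$ by one more.

[I] Let $j$ be active. By (9), $\ell_j^2/r^2\ge\theta^{-3j/4}$. Lemma 3 gives a tiling with a vertex at the centre of every hole of generation $j$, whose hexagons have area $\rho_j^2$ with
$$\rho_j^2/r^2=1+O(\theta^{9j/16}).\tag{10}$$
Let $k_j$ be the number of its hexagons which meet $Q_j$. Then $\theta^{2j}\le k_j\rho_j^2\le\theta^{2j}+O(r)$.

Every vertex is at distance more than $0.62\rho_j$ from all the hexagon centres. Every point of a hole of generation $j$ is within $s_j/\sqrt2$ of a vertex, and $s_j/\sqrt2<0.008\rho_j$ for large $k$. The squared distance of such a point from the centres therefore exceeds $(0.612\rho_j)^2>2.3\,g\rho_j^2$. Integrating over the $k_j$ hexagons and subtracting the holes, we obtain
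$$V_{k_j}(\Omega\cap Q_j)\le g\,k_j\rho_j^4-2.3\,g\rho_j^2H_j.\tag{11}$$

[II] Let $\Omega_0$ be the part of $\Omega$ outside the active squares, and let $B_0$ be the area of its $2r$-neighbourhood. A point of this neighbourhood which is not in $\Omega_0$ either is counted in $F$, or lies within $2r$ of the boundary of the unit square or of an active square. Hence
$$|\Omega_0|\le B_0\le|\Omega_0|+F+O(r).$$
Put $k_0=k-\sum_{j\text{ active}}k_j$ and $\rho_0^2=B_0/k_0$. Both $k_0r^2$ and $B_0$ tend to $A$, so $k_0>0$ for large $k$ and $\rho_0/r\to1$.

Tile the plane by regular hexagons of area $\rho_0^2$. For large $k$ their diameter is less than $2r$, so at most $B_0/\rho_0^2=k_0$ of them meet $\Omega_0$. This is the covering argument in Wong (1981, Theorem 2), and it gives
$$V_{k_0}(\Omega_0)\le g\,k_0\rho_0^4.\tag{12}$$

[III] Let $i$ run over $0$ and the active indices, so that $\sum k_i=k$. Put $B=\sum k_i\rho_i^2$. An active square has area $|\Omega\cap Q_j|+H_j+o(H_J)$, so [I] and [II] give
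$$A\le B\le A+G+F+o(H_J).\tag{13}$$
Add (11) and (12), and use $\rho^4=2r^2\rho^2-r^4+(\rho^2-r^2)^2$ together with $kr^2=A$. This yields
$$A(1-\delta_k)=\frac{V_k(\Omega)}{gr^2}\le2B-A-2.3\,G+\sum_i\frac{k_i(\rho_i^2-r^2)^2}{r^2}+o(H_J).\tag{14}$$

By (10), each active term of the last sum is $O(\theta^{2J}\theta^{9J/8})=o(H_J)$. For the remaining term, note that
$$k_0(\rho_0^2-r^2)=(B-A)-\sum_{j\text{ active}}k_j(\rho_j^2-r^2)=O(\theta^{2J}).$$
The term with $i=0$ is the square of this quantity divided by $k_0r^2$, so it is $O(\theta^{4J})=o(H_J)$. Substituting (13) in (14) completes the proof. ∎

**Proof of Theorem 2.** Take
$$\theta=e^{-1/100},\qquad s_j=e^{-\beta j^2},\qquad\beta=5\times10^{-6},\qquad M=100,$$
and $j_0=8000$. The requirements of the construction are then met. For large $k$, put $r=\sqrt{A/k}$ and let $J$ be the least index with $s_J\le r/100$. Thus
$$100\,s_J\le r<100\,s_{J-1}.\tag{15}$$

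[I] We first check (9). For active $j$ we have $s_j\le r/100$, and
$$\frac{s_j}r\ge\frac{s_{J+99}}{100\,s_{J-1}}=e^{-J/1000-O(1)}.$$
For large $k$ this exceeds $e^{-J/800}\ge\theta^{j/8}$.

[II] Next we estimate $F$. Put $\tau=\theta^3=e^{-0.03}$. Generation $J-1$ and the generations $j\ge J+100$ are counted in full, together with their slits. By (8), they contribute at most
$$\Big(\frac1\tau+\frac{\tau^{100}}{1-\tau}+o(1)\Big)H_J .$$

It remains to consider $j\le J-2$. A point of a hole or slit which is within $2r$ of $\Omega$ is within $2r$ of the boundary of that hole or slit. So the holes of generation $j$ contribute at most $8rH_j/s_j$. The ratio of consecutive terms of the sequence $H_j/s_j$ tends to infinity. By (15), the sum over $j\le J-2$ is therefore
$$O(rH_{J-2}/s_{J-2})=O(H_J\,s_{J-1}/s_{J-2})=o(H_J).$$
The slits with $J/2\le j\le J-2$ have total area at most $Je^{-\beta J^2/4}=o(H_J)$. The slits with $j<J/2$ have total length at most $Je^{\beta J^2/4}$. They contribute $O(rJe^{\beta J^2/4})$, which is also $o(H_J)$ by (15).

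[III] By (8), $G=(1+o(1))H_J(1-\tau^{100})/(1-\tau)$. Lemma 4 now gives
$$(1-\tau)\frac{A\delta_k}{H_J}\ge0.3\,(1-e^{-3})-2(e^{0.03}-1)-2e^{-3}-o(1).$$
The constant on the right exceeds $0.12$. Hence $\delta_k\ge H_J$ for all large $k$.

By (15), $\log k=(2\beta+o(1))J^2$. So by (8),
$$\log\frac1{H_J}=\Big(\frac{0.03}{\sqrt{2\beta}}+o(1)\Big)\sqrt{\log k}=\big(\sqrt{90}+o(1)\big)\sqrt{\log k}.$$
Since $\sqrt{90}<10$, the theorem follows. ∎

**Proof of Theorem 3.** Take $\theta=1/4$, $j_0=4$ and $M=1$. Choose the decreasing sequence $s_j\le\theta^{4j}$ inductively, with $s_j$ so small that

(i) the points of holes and slits of earlier generations which are within $400s_j$ of the boundary of their hole or slit have total area at most $\theta^{4j}$, and

(ii) $\varepsilon_k\le\theta^{4j}$ for all $k\ge1/s_j$.

For each large $J$, choose an integer $k$ such that $r=\sqrt{A/k}$ lies between $100s_J$ and $200s_J$. Then (9) holds and $k\ge1/s_J$. By (i) and (8), $F\le(1/63+o(1))H_J$, while $G=H_J$. Lemma 4 and (ii) give, for all large $J$,
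$$\delta_k\ge\Big(0.3-\frac2{63}-o(1)\Big)H_J\ge\theta^{4J}\ge\varepsilon_k .\qquad∎$$

Let $\lambda$ be the infimum of the numbers $a$ for which some region has $\delta_k\ge\exp(-a\sqrt{\log k})$ for all large $k$. The Corollary and Theorem 2 show that $0<\lambda\le10$. The value of $\lambda$ remains to be found.
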